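# How an eigenvalue cluster limits subspace acceleration for the Crawford number

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace method for the Crawford number has local order $1+\sqrt2$, and its 3-vector variant has order at least two, if the smallest eigenvalue at the optimal angle is simple. We study how far these results extend to a cluster of $d$ eigenvalues when one eigenvector is added per step. Consider matrices of any size whose Crawford number, and whose gap between the smallest and the $(d+1)$st eigenvalue, are at least a fixed small fraction of the norm. As $\varepsilon\to0$, the worst-case number of steps for accuracy $\varepsilon$ lies between two multiples of $\ln\ln(1/\varepsilon)$, and both coefficients are asymptotic to $d/\ln d$. The lower bound holds even if every computed eigenvalue is simple. For bounded operators with an isolated $d$-fold eigenvalue that does not split, and with eigenvectors drawn at random, the worst-case order is exactly the root $\sigma>1$ of $(\sigma-1)(\sigma^d-1)=2$. Variants that store at most $d$ eigenvectors converge at best linearly in the worst case. For a suitable choice of eigenvectors, the 3-vector method reduces to bisection on a $6\times6$ matrix.

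**Key words.** subspace acceleration, Crawford number, eigenvalue cluster, order of convergence, lower bound, tangential interpolation

**AMS subject classifications.** 65F15, 30E10, 47A12

## 1. Introduction

Write $A=S+\imath K$ with $S,K$ Hermitian, and let $\gamma$ be the distance from zero to the numerical range of $A$. When this *Crawford number* is positive,
$$\gamma=\max_\theta\varphi(\theta),\qquad \varphi(\theta)=\lambda_{\min}(H(\theta)),\qquad H(\theta)=S\cos\theta+K\sin\theta .$$
The greedy subspace method [2] maximizes the smallest eigenvalue of a compression of $H(\theta)$, computes an eigenvector of the full problem at the maximizer, and adds it to the subspace.

Kressner, Lu, and Vandereycken [5] proved local order $1+\sqrt2$ for this method, improving the superlinear rate of [2]. They also introduced a method that stores three eigenvectors and converges at least quadratically. Both rates require $\lambda_{\min}(H(\theta_*))$ to be simple at the optimal angle $\theta_*$. For multiple eigenvalues, [5, section 4] reports an example whose observed order is unaffected by the multiplicity, and remarks that convergence always appears to be at least linear. Kangal and Mengi [3] proved quadratic convergence at a generic kink of $\varphi$, for a method modified to cope with the nonsmoothness. We know of no earlier result on how the order of the unmodified methods depends on the multiplicity, or on the size of a cluster.

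**Contributions.** Let $\sigma_d>1$ and $\tau_d>1$ be defined by
$$(\sigma_d-1)(\sigma_d^{\,d}-1)=2,\qquad \tau_d^{\,d}=\tau_d^{\,d-1}+1 .\tag{1}$$
Then $\sigma_1=1+\sqrt2$, $\sigma_2\approx1.839$ is the tribonacci constant, $\sigma_3$ is the golden ratio, and $\sigma_{10}\approx1.247$. Both sequences decrease. Taking logarithms in (1) shows that both equal $1+(\ln d-\ln\ln d+O(1))/d$.

Our first result, Theorem 2.3, concerns matrices with a cluster of at most $d$ eigenvalues, with $\gamma$ and the gap beyond the cluster bounded below relative to $\|A\|$. It bounds the worst-case number of steps from above and below, with coefficients that agree asymptotically in $d$. Nothing is assumed about the gaps inside the cluster or about the starting angle. In particular, no order larger than one holds uniformly in $d$.

Our second result, Theorem 2.4, identifies $\sigma_d$ as the exact worst-case order for random eigenvectors of a $d$-fold eigenvalue that does not split.

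Our third result, Theorem 3.3, shows that storing at most $d$ eigenvectors gives only linear convergence in the worst case. For $d\ge3$, the two methods of [5] are therefore separated exponentially: $\ln\ln(1/\varepsilon)$ steps against $\ln(1/\varepsilon)$.

Interpolating the eigenvector as an analytic function is an idea from [8], and the passage from error products to linear recurrences follows [5]. One eigenvector from a cluster gives only a tangential interpolation condition. We treat such conditions with the classical Blaschke–Potapov products [1, 6], and derive the orders from the interlacing of their singular values.

## 2. The subspace method at an eigenvalue cluster

Let $A$ be a matrix, or a bounded operator on a complex Hilbert space, with $\gamma>0$. Given a finite-dimensional subspace $V_{k-1}$, let $\varphi_ke^{\imath\theta_k}$ be the point nearest to zero in the numerical range of the compression of $A$ to $V_{k-1}$. Let $v_k$ be a unit eigenvector for the smallest eigenvalue of $H(\theta_k)$. For operators we assume that it exists.

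The *full method* [5, Algorithm 1] starts from an angle $\theta_0$ and uses $V_k=\operatorname{span}\{v_0,\dots,v_k\}$. The *3-vector method* [5, Algorithm 2] keeps $v_k$ and the eigenvectors at the endpoints of an interval bracketing $\theta_*$, initially $[0,2\pi]$. We ignore stopping tests and measure the error by
$$E_k=\varphi_k-\gamma\ge0 .$$
For the full method, $E_k$ is nonincreasing.

Rotate $A$ so that $\theta_*=0$, and put $t_k=\tan\theta_k$. Then $S\succeq\gamma I$, and $\lambda(t):=\lambda_{\min}(S+tK)$ satisfies $\lambda(t)\le\gamma=\lambda(0)$. For $k\geq1$, the nearest point has the form $u^HAu=\alpha(1+\imath t_k)$ with a unit vector $u\in V_{k-1}$ and $\alpha\ge\gamma$. Convexity of the numerical range gives
$$\gamma+\delta_k:=\alpha(1+t_k^2)=\min_{w\in V_{k-1},\,\|w\|=1}w^H(S+t_kK)w ,\tag{2}$$
and the minimum is attained at $u$. Since $\varphi_k=\alpha\sqrt{1+t_k^2}$,
$$\gamma\Big(\sqrt{1+t_k^2}-1\Big)\le E_k\le\delta_k,\qquad \gamma t_k^2\le\delta_k .\tag{3}$$
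Throughout section 2 we scale to $\|A\|=1$. Then $|t_k|\le1/\gamma$ and $t_k^2\le 2E_k/\gamma^2$.

**Lemma 2.1.** *Let $k\ge1$.*

(a) *Let $q$ be a unit vector and $r=\operatorname{dist}(q,V_{k-1})$. Then*
$$\delta_k\le4\,q^H(S-\gamma)q+2t_k\,q^HKq+32r^2/\gamma .$$

(b) $E_k\le8\operatorname{dist}(v_k,V_{k-1})^2$.

(c) *If $j\ge1$ and $v_j\in V_{k-1}$, then $E_k\le|t_k-t_j|$.*

*Proof.* (a) There is a unit vector $w\in V_{k-1}$ with $\|w-q\|\le2r$. It satisfies $w^H(S-\gamma)w\le2q^H(S-\gamma)q+8r^2$ and $|w^HKw-q^HKq|\le4r$. Insert $w$ in (2) and use $4r|t_k|\le\gamma t_k^2/2+8r^2/\gamma\le\delta_k/2+8r^2/\gamma$.

(b) Choose $w$ as in (a) for $q=v_k$. Then $\varphi_k\le w^HH(\theta_k)w\le\varphi(\theta_k)+2\|w-v_k\|^2$, and $\varphi(\theta_k)\le\gamma$.

(c) Insert $v_j$ in (2). ∎

### 2.1. Convergence

We begin with a linear rate that needs no spectral assumption. The dichotomy in its proof is familiar from Radzik's analysis of Newton's method [7].

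**Lemma 2.2.** *The full method satisfies $\min_{1\le j\le k}E_j\le3\gamma^{-1}2^{-k/4}$. The same holds for the 3-vector method unless an iterate equals $\theta_*$.*

*Proof.* Call an index $j\ge1$ *right* if $t_j>0$, or if $t_j=0$ and $v_j^HKv_j\le0$. Call it *left* otherwise. Both methods retain the latest eigenvector on each side. For the 3-vector method this is the bracketing property [5, Lemma 3.3]. By symmetry, assume that at least $k/2$ indices are right.

For a right iterate $t$ with eigenvector $v$, put $h=\gamma-\lambda(t)\in[0,1/\gamma]$ and $\kappa=-v^HKv$. The line $s\mapsto\lambda(t)-\kappa(s-t)$ lies above $\lambda(s)$, so $0\le\kappa\le1$. Let primes refer to the next right iterate. By (2),
$$\delta'\le\kappa(t-t')-h .$$
If $t'\ge t$, the error is zero. Otherwise the two lines give $\kappa'\le\kappa$ and $h-h'\ge\kappa'(t-t')$. There are two cases.

- If $\kappa'\le\kappa/2$, we use $\delta'\le\kappa/\gamma$.
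- If $\kappa'>\kappa/2$, then $h-h'\ge(h+\delta')/2$. Hence $h'\le h/2$ and $\delta'\le h$.

One case occurs at least $k/4-1/2$ times. Its last occurrence gives the bound, which is trivial for $k\le2$. ∎

Let $\mathcal A(d,g)$ be the class of nonzero matrices, of any size, such that $\gamma\ge g\|A\|$ and $H(\theta_*)$ has at most $d$ eigenvalues below $\gamma+g\|A\|$, counted with multiplicity. Let $N_{d,g}(\varepsilon)$ be the least $k$ for which the full method has $E_k\le\varepsilon\|A\|$ for every $A\in\mathcal A(d,g)$, every $\theta_0$, and every choice of eigenvectors.

**Theorem 2.3 (number of steps).** *For $d\ge1$ and $0<g\le1/23$,*
$$\frac1{\ln\sigma_d}\le\liminf_{\varepsilon\to0}\frac{N_{d,g}(\varepsilon)}{\ln\ln(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{N_{d,g}(\varepsilon)}{\ln\ln(1/\varepsilon)}\le\frac1{\ln\tau_d}+\frac1{\ln2}.$$
*Both outer expressions are asymptotic to $d/\ln d$ as $d\to\infty$. The lower bound holds for runs in which the smallest eigenvalue is simple at $\theta_*$ and at every iterate.*

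For a fixed matrix the full method terminates, so an exact order has to be stated for operators. Define the *order* of a run as $\liminf_k(\ln(1/E_k))^{1/k}$, which is infinite if some $E_k$ vanishes. We say that eigenvectors are *random* if, given the past, $v_k$ is uniformly distributed on the unit sphere of its eigenspace.

**Theorem 2.4 (exact order).** *Suppose that $\gamma$ is an isolated eigenvalue of $H(\theta_*)$ of multiplicity $d$ that does not split for $\theta$ near $\theta_*$. With random eigenvectors and any $\theta_0$, the full method almost surely has order at least $\sigma_d$. For every $d$, there are such an operator and a starting angle for which the order is almost surely equal to $\sigma_d$.*

The bounds on the error from above are proved in sections 2.3 and 2.4. The examples are constructed in section 3.

### 2.2. Tangential interpolation

Let $\mathcal H_m^2$ be the Hardy space of functions $f(z)=\sum_{l\ge0}f_lz^l$ with $f_l\in\mathbb C^m$ and $\|f\|^2=\sum\|f_l\|^2<\infty$. Put $\psi_s(z)=1/(1-sz)$. For distinct nonzero $s_0,s_1,\ldots\in(-1,1)$ and unit vectors $x_0,x_1,\ldots\in\mathbb C^m$, let
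$$\mathcal K_j=\operatorname{span}\{\psi_{s_0}x_0,\dots,\psi_{s_j}x_j\}.$$
Starting from $B_{-1}=I$, define
$$\beta_j=\|B_{j-1}(s_j)x_j\|,\qquad \xi_j=B_{j-1}(s_j)x_j/\beta_j,\qquad b_j(z)=\frac{z-s_j}{1-s_jz},$$
$$\Phi_j(z)=I+(b_j(z)-1)\xi_j\xi_j^H,\qquad B_j=\Phi_jB_{j-1}.$$
We have $\det B_j=b_0\cdots b_j$, so $\beta_j>0$. Also $\|B_j(z)\|\le1$ on the unit disc. Let $\mu_j$ be the smallest singular value of $B_j(0)$, with $\mu_j=1$ for $j<0$, and put $L_j=-\ln|s_0\cdots s_j|$.

**Lemma 2.5.** *For $x,y,y'\in\mathbb C^m$ and $s\in(-1,1)$, the following hold.*

(a) $\operatorname{dist}(\psi_sx,\mathcal K_j)=\|\psi_s\|\,\|B_j(s)x\|$, *and*
$$\operatorname{dist}(y'+zy,\mathcal K_j)^2=\|B_j(0)y'+B_j'(0)y\|^2+\|B_j(0)y\|^2 .$$

(b) $\|B_j(s)-B_j(0)\|\le2|s|$ *and* $\mu_j\le|s_j|$.

(c) $\|B_j(0)\|\ge\mu_{j-m+1}$, $\ \mu_j\mu_{j-1}\cdots\mu_{j-m+1}\le e^{-L_j}$, *and* $\mu_j^m\le e^{-L_j}$.

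*Proof.* (a) The space $\mathcal K_j^\perp$ consists of the $f$ with $x_i^Hf(s_i)=0$ for $i\le j$. We claim that it equals $\Theta_j\mathcal H_m^2$, where $\Theta_j=\Phi_0\cdots\Phi_j$. For real $s$ we have $\Theta_j(s)^H=B_j(s)$. Thus $f=\Theta_{j-1}h$ satisfies the $j$th condition exactly when $\xi_j^Hh(s_j)=0$, that is, when $h\in\Phi_j\mathcal H^2_m$. The claim follows by induction.

Multiplication by $\Theta_j$ is an isometry $M$, so $\operatorname{dist}(f,\mathcal K_j)=\|M^Hf\|$. Now $M^H(\psi_sx)=\psi_sB_j(s)x$. This identity and its derivative at $s=0$ give (a).

(b) Use the Schwarz lemma and the fact that $\Phi_j(0)$ has the singular value $|s_j|$.

(c) The matrices $B_j(0)^HB_j(0)$ and $B_{j-1}(0)^HB_{j-1}(0)$ differ by a term of rank one. By interlacing, the $i$th smallest singular value of $B_j(0)$ is at least $\mu_{j-i+1}$. The product of all singular values is $e^{-L_j}$. ∎

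**Lemma 2.6.** *Let $p\in\{1,2\}$ and $\Gamma\ge1$. Suppose that $|s_0|\le\Gamma^{-2m}$ and $|s_{j+1}|\le\Gamma\mu_j^p$ for $0\le j<J$. Put $r=\tau_m$ if $p=1$, and $r=2$ if $p=2$. Then*
$$\mu_j\le|s_0|^{\,r^{j-m+1}/(2m)}\qquad(0\le j\le J).$$

*Proof.* For $m-1\le j<J$, multiply $m$ consecutive hypotheses and apply Lemma 2.5(c). This gives
$$L_{j+1}-L_{j-m+1}\ge pL_j-m\ln\Gamma .$$
The numbers $\ell_j=L_j-m\ln\Gamma$ are at least $L_0/2$ and satisfy $\ell_{j+1}\ge p\ell_j+\ell_{j-m+1}$. By induction, $\ell_j\ge r^{j-m+1}L_0/2$. Finally, $\mu_j^m\le e^{-L_j}$. ∎

To connect these lemmas with eigenvectors, let $W(t)=\sum W_lt^l$ be analytic and bounded for $|t|<2R$, where each $W_l$ has $m$ columns and those of $W_0$ are orthonormal. We call $W$ a *frame*. The operator $\mathcal Wf=\sum R^lW_lf_l$ on $\mathcal H_m^2$ satisfies
$$\|\mathcal W\|\le\tfrac2{\sqrt3}\sup\|W\|,\qquad \mathcal W(\psi_sx)=W(Rs)x .\tag{4}$$
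The norm bound follows from Cauchy's estimates.

### 2.3. Proof of the upper bound in Theorem 2.3

Let $A\in\mathcal A(d,g)$. Here $C$ denotes constants depending only on $d$ and $g$. The first lemma gives a crude rate that is valid at every scale.

**Lemma 2.7.** *If $E_k$ is below a threshold depending only on $d$ and $g$, then $E_{k+12d}\le E_k^2$.*

*Proof.* For some $m\le d$, the $m$ smallest eigenvalues of $S$ are separated from any others by at least $g/d$. The corresponding Riesz projection $P(z)$ of $S+zK$ is analytic, with $\|P(z)-P(0)\|\le1/2$, on a disc whose radius depends only on $d$ and $g$. Let $W_0$ be an orthonormal basis of the range of $P(0)$.

For $i>k$ we have $v_i=P(t_i)W_0x$ with $\|x\|\le2$. Therefore $v_i$ is within $C|t_i|^6\le CE_k^3$ of a fixed space of dimension at most $6d$, namely the span of the first six Taylor coefficients of $P(z)W_0$.

It follows that the product of the $12d$ singular values of $[v_{k+1},\dots,v_{k+12d}]$ is at most $CE_k^{18d}$. This product is at least $\prod_i\operatorname{dist}(v_i,V_{i-1})$, so one of these distances is at most $CE_k^{3/2}$. Lemma 2.1(b) gives $E_{k+12d}\le CE_k^3$. ∎

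The sharp rate holds away from a bounded number of scales. Fix an orthonormal eigenbasis of $S$, ordered by increasing eigenvalue. The *critical numbers* of $A$ are the first $d$ eigenvalues of $S-\gamma$, together with the moduli of the eigenvalues of the compressions of $K$ to the first $j$ basis vectors, for $j\le d$. There are at most $2d^2$ of them. Define $\rho$ by
$$1/\ln\rho=1/\ln\tau_d+1/\ln2 .$$

**Lemma 2.8.** *Let $n\ge1$, and put*
$$E=E_k,\qquad \Lambda=\rho^n,\qquad \omega=E^{1/(36d)},\qquad \eta=E^{(n+3)\Lambda}.$$
*Suppose that $E$ is below a threshold depending only on $d,g,n$, and that no critical number lies in $(\eta,\omega)$. Then $E_{k+n}\le E^{c\Lambda}$, where $c=2^{-d-3}/(3d)$.*

*Proof.* We may assume that $E_{k+n}>E^\Lambda$. Below, $E$ is taken small enough to absorb constants.

*Step 1: splitting the cluster.* We use Kato's reduction process [4, Chap. II]. Let $\mathcal E$ be the span of the eigenvectors of $S$ with eigenvalue at most $\gamma+\eta$. Then $\dim\mathcal E\le d$, and the other eigenvalues are at least $\gamma+\omega$.

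Form $\tilde S$ by replacing the eigenvalues of $S$ on $\mathcal E$ by $\gamma$. Form $\tilde K$ by replacing with zero those eigenvalues of the compression of $K$ to $\mathcal E$ whose modulus is at most $\eta$. Both changes have norm at most $\eta$.

Let $P(z)$ be the Riesz projection of $\tilde S+z\tilde K$ for the circle of radius $\omega/2$ about $\gamma$, and put
$$G(z)=z^{-1}(\tilde S+z\tilde K-\gamma)P(z).$$
The contour integrals show that $P$ and $G$ are analytic for $|z|\le\omega/8$, with $\|P\|\le2$ and $\|G\|\le8$. Hence both differ from their values at zero by at most $C|z|/\omega$. Moreover, $G(0)=P(0)\tilde KP(0)$ has its spectrum in $[-1,-\omega]\cup\{0\}\cup[\omega,1]$.

Let $\Pi_-(z)$ and $\Pi_+(z)$ be the Riesz projections of $G(z)$ for the negative and positive parts, and let $\Pi_0=P-\Pi_--\Pi_+$. Put $R=\omega^4$. For $|z|\le2R$, each of these three projections differs from its value at zero by at most $C|z|/\omega^3\le1/2$.

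For $t>0$, choose $\Pi=\Pi_-$ if this projection is nonzero, and $\Pi=\Pi_0$ otherwise. For $t<0$, choose $\Pi_+$ or $\Pi_0$ in the same way. The chosen projection is nonzero, because a unit vector $v$ with $v^HAv=\gamma$ lies in $\mathcal E$ and has $v^HKv=0$.

For real $t$ with $0<|t|\le R$, the operator $\tilde S+t\tilde K$ equals $\gamma+tG(t)$ on the range of $P(t)$. Its eigenvalues outside the range of $\Pi(t)$ therefore exceed its smallest eigenvalue by at least $|t|\omega/2$. A unit eigenvector $v$ for $\lambda(t)$ has residual at most $4\eta$ with respect to that smallest eigenvalue. Thus
$$\|(I-\Pi(t))v\|\le8\eta/(|t|\omega).\tag{5}$$
Let $W_0$ be an orthonormal basis of the range of $\Pi(0)$, with $m\le d$ columns. Then $W(z)=\Pi(z)W_0$ is a frame with $\|W\|\le3/2$, and its range is that of $\Pi(z)$.

*Step 2: iterates with the same projection.* For $k<i\le k+n$ we have $|t_i|/R\le CE^{1/2}/R\le E^{1/3}$. By Lemma 2.1(c), these $t_i$ are more than $E^\Lambda$ apart. Discard the index, if there is one, with $|t_i|<E^\Lambda/2$. Group the others according to their projection $\Pi$.

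Consider one group $i_0<i_1<\cdots$, and put $s_j=t_{i_j}/R$. By (5), there are unit vectors $x_j$ with
$$\operatorname{dist}(W(Rs_j)x_j,V_{i_j})\le C\eta E^{-\Lambda}/\omega .$$
Apply section 2.2 to these data. Choose a unit vector $y$ with $\|B_j(0)y\|=\mu_j$. Let $f=\sum_lc_l\psi_{s_l}x_l$ be the orthogonal projection of the constant function $y$ onto $\mathcal K_j$. Then $\|f\|\le1$ and $\|y-f\|=\mu_j$.

Pairing $f$ with the polynomial $x_l\prod_{l'\ne l}(z-s_{l'})$ gives $|c_l|\le2^nE^{-n\Lambda}$. With (4), we obtain
$$\operatorname{dist}(W_0y,V_{i_j})\le2\mu_j+Cn2^n\eta E^{-(n+1)\Lambda}/\omega\le2\mu_j+E^\Lambda .$$

Now apply Lemma 2.1(a) with $q=W_0y$ at the index $i=i_{j+1}$. We have $q^H(S-\gamma)q\le\eta$. The term $t_iq^HKq$ is at most $\eta$ if $\Pi=\Pi_0$, and at most $-\omega|t_i|$ otherwise. The terms of size $O(E^{2\Lambda})$ can be absorbed in $\delta_i>E^\Lambda$. Hence
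$$\delta_i\le C\mu_j^2,\qquad\text{and also}\quad \omega|t_i|\le C\mu_j^2\ \text{ if }\Pi\ne\Pi_0 .$$
By (3), $|s_{j+1}|\le\omega^{-6}\mu_j^p$, with $p=1$ for $\Pi_0$ and $p=2$ otherwise. Lemma 2.6 applies with $\Gamma=\omega^{-6}$, because $|s_0|\le E^{1/3}\le\Gamma^{-2m}$. A group with $n'\ge2$ members therefore yields
$$E_{k+n}\le C\mu_{n'-2}^2\le CE^{\,r^{n'}2^{-d-1}/(3d)},\tag{6}$$
where $r\ge\tau_d$ for $\Pi_0$ and $r=2$ otherwise.

*Step 3: choosing a group.* The groups contain at least $n-1$ indices in total. There are at most two groups, and at most one uses $\Pi_0$. By the definition of $\rho$, some group has $r^{n'}\ge\rho^{n-1}\ge\Lambda/2$. If $n'\ge2$, then (6) proves the claim. Otherwise $\Lambda\le4$, so $c\Lambda\le1$ and the claim is trivial. ∎

To finish the proof, fix $n$ with $c\rho^n>1$. By Lemma 2.2, the error falls below both thresholds after a number of steps depending only on $d,g,n$. From then on, follow $y_k=\ln\ln(1/E_k)$.

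Each critical number obstructs Lemma 2.8 only for $y_k$ in an interval of length $\ln(36d(n+3)\Lambda)$. Inside these intervals, $12d$ steps increase $y_k$ by at least $\ln2$. Crossing all of them takes a number of steps bounded in terms of $d$ and $n$. Outside them, $n$ steps increase $y_k$ by at least $n\ln\rho+\ln c$. Thus
$$N_{d,g}(\varepsilon)\le\frac{n\ln\ln(1/\varepsilon)}{n\ln\rho+\ln c}+O_{d,g,n}(1).$$
Let $\varepsilon\to0$ and then $n\to\infty$. ∎

A group with nonzero slope has $r=2$ whatever its dimension. The dependence on $d$ comes from eigenvalues with slope zero. This is consistent with the experiment in [5], where the multiplicity was increased at a kink and the observed order did not change.

### 2.4. Proof of the first assertion of Theorem 2.4

Near zero, $\lambda(t)$ is analytic with $\lambda'(0)=0$. Its eigenspace has a frame $W$ with $d$ columns that are orthonormal for real $t$ [4, Chap. VII]. By Lemma 2.2, $t_k\to0$. We renumber so that $|t_k|<R$ for all $k\ge0$. Earlier eigenvectors only enlarge the subspaces.

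We may assume that the $t_k$ are distinct and nonzero, since otherwise the error vanishes. Put $s_k=t_k/R$ and $v_k=W(t_k)x_k$. The $x_k$ are independent and uniformly distributed, and $V_k\supset\mathcal W\mathcal K_k$. Implied constants may depend on $A$ and on the run.

*Step 1: an estimate for the next iterate.* Put $D=S-\gamma$. Differentiating the eigenvalue equation gives
$$DW_0=0,\qquad DW_1=-KW_0,\qquad W_0^HKW_0=0 .$$
Abbreviate $t=t_{k+1}$, $\delta=\delta_{k+1}$, and $\mu=\mu_k$. Lemmas 2.1(a) and 2.5(a) give
$$\delta=O(\mu^2),\qquad t=O(\mu).\tag{7}$$
Let $u$ be the minimizer in (2). Since $u^HDu\le\delta$ and $\gamma$ is isolated, $u=W_0y+O(\mu)$ with $\|y\|\le1$.

For any $y'\in\mathbb C^d$, put $q=W_1y+W_0y'$, so that $KW_0y=-Dq$. Let $w$ be the orthogonal projection of $q$ onto $V_k$, and let $r=\|q-w\|$. Then
$$\alpha t=u^HKu=-2\operatorname{Re}u^HDq+O(\mu^2)=-2\operatorname{Re}u^HDw+O(\mu r+\mu^2).$$
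Stationarity in (2) gives $u^HDw=-t\,u^HKw+\delta\,u^Hw$. Moreover, $u^HKw=-q^HDq+O(r+\mu\|q\|)$. Combining these identities with (7), we find
$$\gamma|t|\le(\alpha+2q^HDq)|t|=O\big(\mu r+\mu^2(1+\|y'\|)\big).\tag{8}$$

*Step 2: $s_{k+1}=o(\mu_k)$.* Almost surely, the sequence $(x_k)$ is dense in the unit sphere. A nonzero function $f=z^l(f_l+O(z))$ orthogonal to every $\mathcal K_k$ would satisfy $x_k^Hf_l\to0$, which is impossible for $f_l\neq0$. Hence $\bigcup_k\mathcal K_k$ is dense in $\mathcal H_d^2$.

Taking $y'=0$ in (8), we have $r\to0$, and therefore $s_{k+1}=o(\mu_k)$. In particular, $s_{k+1}=o(s_k)$.

*Step 3: the effect of randomness.* The component of $x_k$ along a dominant right singular vector of $B_{k-1}(s_k)$ has modulus below $1/k$ with probability at most $(d-1)/k^2$. By the Borel–Cantelli lemma, $\beta_k\ge\|B_{k-1}(s_k)\|/k$ for all large $k$.

By Step 2 and Lemma 2.5(b), $B_{k-1}(s_k)=B_{k-1}(0)(I+o(1))$. From now on, all matrix functions are evaluated at zero. We obtain
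$$\chi_k:=\|B_{k-1}\|\,\|B_{k-1}^{-1}\xi_k\|=O(k).$$
The recursion for $B_k$ gives
$$B_k^{-1}B_k'=B_{k-1}^{-1}B_{k-1}'+\frac{b_k'}{b_k}B_{k-1}^{-1}\xi_k\xi_k^HB_{k-1},\qquad B_k^{-1}=B_{k-1}^{-1}\Big(I-\xi_k\xi_k^H+\frac{\xi_k\xi_k^H}{b_k}\Big).$$
Since $|b_k|=|s_k|$ and $|b_k'|\le1$, it follows that
$$\|B_k^{-1}B_k'\|\le\sum_{i\le k}\frac{\chi_i}{|s_i|}=O\Big(\frac k{|s_k|}\Big),\qquad \frac{|s_k|\,\|B_k\|}{\mu_k}\le\frac{|s_k|}{\mu_{k-1}}+\chi_k=O(k).$$
Choose $y'=-R^{-1}B_k^{-1}B_k'y$ in (8). As $Rq=\mathcal W(Ry'+zy)$, Lemma 2.5(a) gives $r=O(\|B_k\|)$. Therefore
$$|s_{k+1}s_k|=O(k\mu_k^2).$$

*Step 4: the recurrence.* Multiply $d$ consecutive instances of the last estimate and apply Lemma 2.5(c). The result is
$$L_{k+1}\ge L_k+L_{k-d+1}+L_{k-d}-O(\ln k).$$
Since $L_k/k\to\infty$, the numbers $L_k-k$ are eventually positive, and they eventually satisfy this inequality without the error term. Its characteristic equation $\sigma^{d+1}=\sigma^d+\sigma+1$ is the first equation in (1). Thus $L_k\ge c'\sigma_d^k$ for some $c'>0$. By (7), $E_{k+1}=O(e^{-2L_k/d})$. ∎

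**Remark 2.9.** Under the spectral assumption of Theorem 2.4, suppose instead that $v_k$ is the normalized projection of one fixed vector onto the eigenspace, and that this projection is nonzero at $\theta_*$. These projections form a frame with $m=1$. Then (7) and Lemma 2.6 give order at least $\tau_1=2$ for every $d$. This remedy is unavailable for a cluster of simple eigenvalues, where there is no choice to make.

## 3. Lower bounds

### 3.1. A model operator

Let $X$ be the backward shift $Xf=(f-f(0))/z$ on $\mathcal H_d^2$, and define
$$A_d=20I+X^HX-\imath(X+X^H).$$
Then $\|A_d\|\le23$, and
$$S+tK=(20-t^2)I+(X-t)^H(X-t).\tag{9}$$
For $|t|<1$, the smallest eigenvalue is $\lambda(t)=20-t^2$, with eigenspace $\ker(X-t)=\{\psi_tx:x\in\mathbb C^d\}$. The spectrum of $S$ consists of the $d$-fold eigenvalue $20$ and the point $21$. Thus $\gamma=20$, $\theta_*=0$, and $A_d$ satisfies the hypothesis of Theorem 2.4. By (3),
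$$E_k\ge8t_k^2\qquad\text{whenever }|t_k|\le1 .\tag{10}$$

For a finite-dimensional subspace $U$, let $\mu(U)$ be the minimum of $\|Xu\|$ over unit vectors $u\in U$. Set $\mu(\{0\})=1$.

**Lemma 3.1.** *Suppose that $XU\subset U$, and let $v$ be a unit vector with $Xv=tv$, where $t$ is real and $0<|t|\le\mu(U)/10$. Put $V=U+\operatorname{span}\{v\}$ and $\beta=\operatorname{dist}(v,U)$. Then $\beta>0$, and the iterate $t_+$ computed from $V$ satisfies*
$$\mu(V)\ge\tfrac56\beta|t|,\qquad \frac{\beta^2|t|}{26}\le|t_+|\le\frac{\mu(V)}{10}\le\frac{|t|}{10}.$$

*Proof.* Write $\mu=\mu(V)$. Since $\|Xv\|=|t|<\mu(U)$, we have $\beta>0$ and $\mu\le|t|$.

For a unit vector $x=av+r$ with $r\in U$, we have $\|Xx\|\ge|a|\,|t|\beta$ and $10|t|\,\|r\|\le\|Xx\|+|a|\,|t|$. Hence
$$1\le|a|+\|r\|\le1.2\,\|Xx\|/(\beta|t|).$$
This proves the first estimate.

Let $T$ be the restriction of $X-t_+$ to $V$, and let $\nu$ be its smallest singular value. By (2) and (9), the minimizer $u$ is a corresponding singular vector. Thus $Tu=\nu w$ and $T^Hw=\nu u$ for a unit vector $w\in V$. The identity $\alpha t_+=u^HKu$ becomes
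$$(\alpha+2)t_+=-2\operatorname{Re}u^HTu,\qquad 20\le\alpha\le21 .\tag{11}$$
Since $|\nu-\mu|\le|t_+|$, this gives $|t_+|\le\mu/10$ and $\nu\ge0.9\mu$.

Put $\zeta=t-t_+$. Then $\nu\le|\zeta|\le1.1|t|$, and $\|Tx\|\ge9|\zeta|\,\|x\|$ for $x\in U$. Write $w=af+w_U$, where $w_U\in U$ and $f\in V$ is a unit vector orthogonal to $U$.

As $T$ maps $U$ onto itself, $w_U=Tx$ for some $x\in U$. Then $\|w_U\|^2=w^HTx=\nu u^Hx$, and so
$$\|w_U\|\le\nu/(9|\zeta|)\le1/9 .$$
Also $(X-t)V\subset U$, which gives $\nu a=f^HTu=\zeta f^Hu$. Therefore
$$\zeta\operatorname{Re}u^HTu=\nu^2|a|^2+\zeta\nu\operatorname{Re}u^Hw_U\ge\Big(\frac{80}{81}-\frac19\Big)\nu^2\ge0.71\mu^2 .$$
By (11) and the first estimate, $|t_+|\ge1.42\mu^2/(23\cdot1.1|t|)\ge\beta^2|t|/26$. ∎

### 3.2. The full subspace method

The next theorem and (10) complete the proofs of Theorems 2.3 and 2.4.

**Theorem 3.2.** *Apply the full method to $A_d$ with $t_0=1/20$.*

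(a) *For a suitable choice of eigenvectors, $|t_k|\ge\exp(-C\sigma_d^k)$ for all $k$, where $C$ depends only on $d$.*

(b) *With random eigenvectors, the same bound holds almost surely with a finite random constant $C$.*

(c) *For every $M\ge1$, there is a matrix in $\mathcal A(d,1/23)$, of size $M+2$ and with $\gamma=20$, that produces the iterates and errors of (a) up to step $M$. Its smallest eigenvalue is simple at $\theta_*$ and at $\theta_0,\dots,\theta_M$.*

*Proof.* Write $v_k=\psi_{t_k}x_k/\|\psi_{t_k}\|$. By induction, Lemma 3.1 applies at every step with $U=V_{k-1}$, where $V_{-1}=\{0\}$. In particular, the $t_k$ are distinct and nonzero.

In the notation of section 2.2, with $s_k=t_k$, we have $V_k=\mathcal K_k$ and $\operatorname{dist}(v_k,V_{k-1})=\beta_k$. The identity $\|Xu\|^2=\|u\|^2-\|u(0)\|^2$ shows that $\mu(V_k)$ is the least distance from a constant unit vector to $V_k$. Hence $\mu(V_k)=\mu_k$ by Lemma 2.5(a).

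Let $c_k$ be the modulus of the component of $x_k$ along a dominant right singular vector of $B_{k-1}(t_k)$. Since $|t_k|\le\mu_{k-1}/10$, Lemma 2.5(b) and (c) give
$$\beta_k\ge c_k\|B_{k-1}(t_k)\|\ge0.8\,c_k\|B_{k-1}(0)\|\ge0.8\,c_k\mu_{k-d}.$$
Put $a_k=-\ln|t_k|$, $m_k=-\ln\mu_k$, and $f_k=4-2\ln c_k$. Lemma 3.1 yields
$$a_{k+1}\le a_k+2m_{k-d}+f_k,\qquad m_k\le a_k+m_{k-d}+f_k .$$
Write $\sigma=\sigma_d$ and $h=\sigma^d/(\sigma^d-1)$. Then $1+2h\sigma^{-d}=\sigma$ by (1), and $1+h\sigma^{-d}=h$. Define $C_0=a_0$ and $C_{k+1}=C_k+f_k\sigma^{-k}$. Induction now gives
$$a_k\le C_k\sigma^k,\qquad m_k\le C_{k+1}h\sigma^k .$$

For (a), choose $x_k$ so that $c_k=1$. For (b), the $c_k$ are identically distributed and $\ln c_k$ is integrable. In both cases $\sum f_k\sigma^{-k}$ is finite, almost surely in (b).

For (c), compress $A_d$ to the span of $v_0,\dots,v_M$ and one nonzero constant function. This space is invariant under $X$, and the restriction of $X$ to it has the $M+2$ distinct eigenvalues $t_0,\dots,t_M,0$. Identity (9) holds for the compression, with $X$ replaced by this restriction. The smallest eigenvalue is therefore simple at each of these points.

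The Crawford number and the reduced problems up to step $M$ are unchanged. The norm is at most $23$, and by the min-max principle the Hermitian part has at most $d$ eigenvalues below $21$. ∎

The matrices in (c) satisfy the simplicity assumption of [5, Theorem 3.4]. There is no conflict, because that theorem also needs a starting angle in a neighborhood of $\theta_*$ that depends on the matrix.

The slowdown is not caused by any irregularity of the objective. For $A_d$, the function $\varphi(\theta)=(20-\tan^2\theta)\cos\theta$ is analytic near zero and independent of $d$. The secant method for $\varphi'=0$ has local order at least $(1+\sqrt5)/2$, which exceeds $\sigma_d$ for every $d\ge4$.

### 3.3. The 3-vector subspace method

Consider any method with $V_k=U_{k-1}+\operatorname{span}\{v_k\}$, where $U_{k-1}$ is spanned by at most $d-1$ of the stored eigenvectors. They may be selected by any rule before $v_k$ is computed.

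Start on $A_d$ with $t_0=1/20$. Let $U_{-1}$ be zero or, if $d\ge2$, the span of one eigenvector at $t=1/2$. For $d\ge3$ this includes the 3-vector method: rotate $A_d$ so that $t=1/2$ corresponds to the initial endpoints $0$ and $2\pi$.

**Theorem 3.3 (limited memory).** *For every such method, the following hold.*

(a) *A suitable choice of eigenvectors gives $|t_k|\ge26^{-k}/20$ for all $k$.*

(b) *With random eigenvectors, almost surely*
$$\liminf_{k\to\infty}|t_k|^{1/k}\ge\frac1{26}\exp\Big(-\sum_{j=1}^{d-1}\frac1j\Big).$$

(c) *For every $M$, the first $M$ steps of (a) also occur for a matrix in $\mathcal A(d,1/23)$ whose smallest eigenvalue is simple at $\theta_*$ and at all these iterates.*

*Proof.* We have $\mu(U_{-1})\ge10|t_0|$, and discarding vectors cannot decrease $\mu$. Hence Lemma 3.1 applies at every step.

The directions $x_i$ of the retained eigenvectors span a proper subspace of $\mathbb C^d$. Choose a unit vector $y_k$ orthogonal to it. Every function in $U_{k-1}$ takes values orthogonal to $y_k$, so $\operatorname{dist}(v_k,U_{k-1})\ge|y_k^Hx_k|$. Thus
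$$|t_{k+1}|\ge|y_k^Hx_k|^2\,|t_k|/26 .$$
For (a), take $x_k=y_k$. For (b), the variables $|y_k^Hx_k|^2$ are independent with distribution $\mathrm{Beta}(1,d-1)$, or equal to one if $d=1$. Their logarithms have mean $-\sum_{j<d}1/j$, and the strong law of large numbers applies.

For (c), compress to the span of all eigenvectors used and one constant function, as in Theorem 3.2(c). ∎

Let $d\ge3$ and $g\le1/23$. By Lemma 2.2, Theorem 3.3, and (10), the 3-vector method needs $\Theta(\ln(1/\varepsilon))$ steps in the worst case on $\mathcal A(d,g)$ to reach $E_k\le\varepsilon\|A\|$ or to hit $\theta_*$ exactly. So the linear convergence suggested in [5] holds for the best iterate, and no superlinear rate holds in general.

## 4. A small example

Linear convergence of the 3-vector method can be seen in closed form on one fixed matrix. Let
$$A=\tfrac32e^{2\pi\imath/3}I_6+\begin{pmatrix}0&2\\0&0\end{pmatrix}\otimes I_3 .$$
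Its numerical range is a disc of radius one, with $\gamma=1/2$ and $\theta_*=2\pi/3$. The eigenvectors for $\lambda_{\min}(H(\theta))$ are $2^{-1/2}(1,-e^{\imath\theta})^T\otimes x$. Start from $\theta_0=\pi$, and choose each $x$ orthogonal to those of the other stored vectors. The compression is then diagonal, with entries
$$\tfrac32e^{\imath\theta_*}-e^{\imath\theta}$$
at the three stored angles.

Suppose these angles differ from $\theta_*$ by $s$, $-2s$, and $4s$, where $0<|s|\le\pi/3$. This holds initially with $s=\pi/3$. After multiplication by $e^{-\imath(\theta_*-s/2)}$, the first two entries become
$$\tfrac32\cos\tfrac s2-\cos\tfrac{3s}2+\imath\Big(\tfrac32\sin\tfrac s2\mp\sin\tfrac{3s}2\Big).$$
Their common real part is positive. Their imaginary parts have opposite signs, because $\sin(3s/2)/\sin(s/2)=1+2\cos s\ge2$. The real part of the third entry is no smaller, because $\cos(9s/2)\le\cos(3s/2)$.

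The nearest point therefore has argument $\theta_*-s/2$. The update discards the angle $\theta_*+4s$ and reproduces the same pattern with $s$ replaced by $-s/2$. Hence
$$\theta_k-\theta_*=\frac\pi3\Big(-\frac12\Big)^k,\qquad E_{k+1}\sim\frac{15}{16}\Big(\frac\pi3\Big)^24^{-k}.$$
These angles are exactly those of bisection on $[0,2\pi]$.

## 5. Conclusions

The rates of [5] do not extend unchanged to eigenvalue clusters. With bounded conditioning outside a cluster of size $d$, the full method still converges doubly exponentially, but its worst-case step count carries a factor asymptotic to $d/\ln d$. For random eigenvectors of a $d$-fold eigenvalue that does not split, its worst-case order is exactly $\sigma_d$. Storing at most $d$ eigenvectors leaves only linear convergence in the worst case.

For fixed $d$, we have not determined the exact coefficient in Theorem 2.3. Our lower bounds concern methods that add one eigenvector per step and take the next angle from the reduced problem. They do not apply to methods that add the whole cluster. It would be useful to know the worst-case order when $b$ eigenvectors are added per step, with $1<b<d$.
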